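# On the Transfer of Information and Energy in Multi-User Systems: A Short Proof and a Corrected Cardinality Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fouladgar and Simeone characterized the rates and the received energy that are jointly achievable over a finite-alphabet multiple access channel with input costs. This letter gives a short, self-contained proof of their characterization. The same likelihood ratios yield achievability through Markov's inequality and the converse through Jensen's inequality. No typical sets, packing lemma or chain-rule single-letterization are needed. The original theorem also asserts that four time-sharing values suffice. We show that this clause is false in general, and that five is the best general bound. The method also gives the capacity of the finite-alphabet two-hop channel with a harvesting relay, provided that both transmitters can always afford their cheapest input letter.

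## I. Introduction

A receiver that is powered by the signal it decodes needs both reliable data and sufficient energy. The trade-off between these needs was studied for point-to-point links in [1], [2]. Fouladgar and Simeone [3] treated multiple access and multi-hop channels, and related work is reviewed in [4]. Their main result, [3, Theorem 1], adds an energy coordinate to the capacity region of Ahlswede [5] and Liao [6].

The proof in [3] lists changes to be made to the argument of [7, Ch. 4]. Written out, it requires joint typicality and the packing lemma for achievability, and Fano's inequality with chain-rule expansions for the converse. Shorter analyses of the decoder are now available through stochastic likelihood decoding [8], Poisson matching [9] and the random-coding union bound [10]. To obtain the theorem from these, one must still add the constraints, a single-letter converse and a cardinality bound. More recently, [11] expressed one-shot bounds in both directions through pairwise error spectra, and [12] treated cost constraints through a general information-spectrum formula.

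This letter derives both directions from one comparison: *replace a subset of the users by independent noise*. For a random code, this describes what a wrong codeword looks like to the decoder. For an arbitrary code, it describes a channel over which those users cannot be decoded. The likelihood ratio between the modified and the true channel is a product over time, so both bounds are single-letter from the start. Our contributions are as follows.

- **Multiple access channel:** In Sec. II-A and Appendix A, we prove the characterization of [3] for all finite alphabets, costs and budgets. The tools are the inequalities of Markov and Jensen, the weak law of large numbers, and a count of linear equations.
- **Number of time-sharing values:** The bound $|\mathcal Q|\le4$ of [3, Theorem 1] cannot be proved as stated, since Sec. II-B gives a counterexample. We prove the sharp bound $|\mathcal Q|\le5$, and recover $|\mathcal Q|\le4$ when one cost constraint is vacuous.
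- **Multi-hop channel:** In Sec. III and Appendix B, the same arguments give [3, Theorem 2] when the cheapest letters are always affordable. An example shows that this condition cannot simply be dropped.

The individual ingredients are known. Our decoding estimate is the calculation of Yassaee, Aref and Gohari [8], applied to a deterministic decoder, and it also follows from [10, Theorem 1]. Lemma 1 is a known divergence form of Fano's inequality (see [13]), and its use with an auxiliary channel follows the meta-converse of [14]. Padding codewords and counting constraints at a vertex are standard devices. The simplification lies in arranging these so that one construction serves the whole coding theorem. We have not seen the counterexample elsewhere.

## II. Multiple Access Channel With Received Energy Constraint

We use the model of [3]. The channel $W(y|x)$, with $x=(x_1,x_2)$, is memoryless and has finite alphabets $\mathcal X_1,\mathcal X_2,\mathcal Y$. Nonnegative cost functions $c_k(x_k)$ and a nonnegative energy function $b(y)$ are given. Their averages along a sequence of length $n$ are written $c_k^n$ and $b^n$. Logarithms are in base 2.

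A code of length $n$ and rates $(R_1,R_2)$ has:

- independent messages $M_k$, uniform over $N_k=\lceil2^{nR_k}\rceil$ values, for $k=1,2$;
- codewords $x_k^n(m_k)$, each of which obeys $c_k^n(x_k^n(m_k))\le P_k$;
- a decoder that estimates $M=(M_1,M_2)$ from $Y^n$, with error probability $P_e$.

A nonnegative triple $(R_1,R_2,B)$ is *achievable* if some sequence of codes satisfies

$$P_e\to0\quad\text{and}\quad\Pr[b^n(Y^n)<B-\epsilon]\to0\ \text{ for every }\epsilon>0. \tag{1}$$

The closure of the set of these triples is denoted by $\mathcal C_e(P_1,P_2)$.

Let $a_k$ be a cheapest letter of $\mathcal X_k$. We may assume $c_k(a_k)\le P_k$, since otherwise both regions in Theorem 1 are empty. Throughout, $S$ ranges over the nonempty subsets of $\{1,2\}$, and $R_S=\sum_{k\in S}R_k$.

### A. Capacity-Energy Region

**Theorem 1.** *For finite alphabets, $\mathcal C_e(P_1,P_2)$ equals the set $\mathcal R$ of nonnegative triples such that*

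$$\begin{aligned}
R_1&\le I(X_1;Y|X_2,Q),\\
R_2&\le I(X_2;Y|X_1,Q),\\
R_1+R_2&\le I(X_1,X_2;Y|Q),\\
B&\le \mathrm E[b(Y)]
\end{aligned}\tag{2}$$

*for some finite set $\mathcal Q$ and some probability mass function (pmf) $p(q)p(x_1|q)p(x_2|q)W(y|x)$ with $\mathrm E[c_k(X_k)]\le P_k$ for $k=1,2$.*

*One can always take $|\mathcal Q|\le5$, and some channels require five values. Four suffice if $P_k\ge\max c_k$ for at least one $k$.*

Write the three rate conditions as $R_S\le I_S$. Replacing the users in $S$ by noise gives the channel

$$W_S(y|x_{S^c},q)=\sum_{x_S}W(y|x)\prod_{k\in S}p(x_k|q).$$

By the definition of conditional mutual information,

$$I_S=\mathrm E\left[\log\frac{W(Y|X)}{W_S(Y|X_{S^c},Q)}\right]. \tag{3}$$

Both directions of the proof use the corresponding likelihood ratio over $\ell$ channel uses,

$$L_S=\prod_{i=1}^{\ell}\frac{W_S(Y_i|X_{S^c,i},Q_i)}{W(Y_i|X_{1i},X_{2i})}. \tag{4}$$

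*Proof:* We establish achievability and the cardinality bounds here. The converse is in Appendix A, and the need for five values is shown in Sec. II-B.

*Achievability.* Fix a triple in $\mathcal R$, a pmf for it, and $\theta\in(0,1)$. It suffices to achieve $\theta^2(R_1,R_2,B)$, so let $N_k=\lceil2^{n\theta^2R_k}\rceil$ and $\ell=\lfloor\theta n\rfloor$.

Draw $Q_1,\dots,Q_\ell$ independently from $p(q)$. Given these, draw the $i$th letter of each codeword of user $k$ independently from $p(x_k|Q_i)$, for $i\le\ell$. Fill the remaining positions with $a_k$. The decoder chooses a pair $m$ that maximizes

$$\Lambda(m)=\prod_{i\le\ell}W(Y_i|X_{1i}(m_1),X_{2i}(m_2)).$$

Condition on $M$, $Q^\ell$, the two transmitted words and $Y^n$. The unsent words keep the law with which they were drawn. Hence, if $m$ differs from $M$ exactly in the coordinates $S$, the conditional mean of $\Lambda(m)/\Lambda(M)$ is $L_S$. There are $K_S=\prod_{k\in S}(N_k-1)$ such pairs. An error forces $\sum_{m\ne M}\Lambda(m)/\Lambda(M)\ge1$, so Markov's inequality gives

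$$\Pr[\text{error}]\le\mathrm E\Big[\min\Big\{1,\sum_SK_SL_S\Big\}\Big]. \tag{5}$$

The tuples $(Q_i,X_{1i},X_{2i},Y_i)$, $i\le\ell$, formed from the transmitted letters are i.i.d. with the chosen pmf. The weak law of large numbers therefore gives the following limits in probability.

- *Decoding.* By (3), $-\frac1n\log L_S\to\theta I_S\ge\theta R_S$, whereas $K_S\le2^{n\theta^2R_S}$. Thus $K_SL_S\to0$ if $R_S>0$, and $K_S=0$ otherwise. The bound (5) tends to zero.
- *Energy.* We have $\frac1n\sum_{i\le\ell}b(Y_i)\to\theta\mathrm E[b(Y)]\ge\theta B$. Since $b\ge0$, it follows that $\Pr[b^n(Y^n)<\theta^2B]\to0$, also when $B=0$.
- *Cost.* We have $c_k^n(X_k^n)\to\theta\mathrm E[c_k(X_k)]+(1-\theta)c_k(a_k)$. This limit is below $P_k$ unless $P_k=c_k(a_k)$. In that case every letter that can be drawn costs exactly $P_k$.

So the probability of a decoding error, an energy below $\theta^2B$, or a transmitted word over budget tends to zero. Fix codebooks for which this probability is at most its average. Replace each over-budget word by $(a_k,\dots,a_k)$ and keep the decoder. This affects only message pairs already counted as failures, so the resulting codes achieve $\theta^2(R_1,R_2,B)$.

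*Cardinality.* Fix a triple in $\mathcal R$ and its conditional pmfs, and vary only $w=p(q)$. The quantities $I_S$, $\mathrm E[c_k(X_k)]$ and $\mathrm E[b(Y)]$ are linear in $w$. The pmfs $w$ that meet the rate and cost conditions thus form a nonempty polytope. Choose a vertex $w$ that maximizes $\mathrm E[b(Y)]$. It satisfies all of (2).

Consider perturbations $d$, supported on the support of $w$, that preserve the total mass, the two costs and every tight rate condition. The rate conditions impose at most two independent equations. Indeed, expanding (3) gives

$$I_{\{1\}}+I_{\{2\}}-I_{\{1,2\}}=\sum_qw(q)\,I(X_1;X_2|Y,Q=q).$$

If all three conditions are tight, the left side is zero. Each nonnegative term on the right then vanishes, so on the support of $w$ the third equation is the sum of the other two.

There are therefore at most five independent homogeneous equations for $d$. If the support had six or more points, there would be a solution $d\ne0$. Then $w\pm td$ would lie in the polytope for small $t>0$, which is impossible at a vertex. Hence five values suffice. A vacuous cost constraint needs no equation, and then four suffice.

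Finally, the pmfs with $|\mathcal Q|=5$ form a compact set on which all quantities in the theorem are continuous. Hence $\mathcal R$ is closed. ∎

### B. Example

We construct a channel that needs five time-sharing values. It has five modes, each of which serves one of the requirements $R_1,R_2,B,P_1,P_2$. The energy constraint forces the users to agree on the mode almost all of the time.

User $k$ sends $X_k=(J_k,U_k)$, consisting of a mode $J_k\in\{1,\dots,5\}$ and a bit $U_k$. The output is

$$Y=\begin{cases}
\mathsf e,&J_1\ne J_2,\\
(j,U_j),&J_1=J_2=j\in\{1,2\},\\
(j,0),&J_1=J_2=j\in\{3,4,5\}.
\end{cases}$$

The energy is $0$ for $\mathsf e$, $101$ for $(3,0)$, and $100$ for all other outputs. The costs are $c_1=\mathbf 1\{J_1\ne4\}$ and $c_2=\mathbf 1\{J_2\ne5\}$, with $P_1=P_2=0.2$. Labeling all letters by distinct real numbers puts this channel in the setting of [3].

Take $Q$ uniform on five values, $J_1=J_2=Q$, and independent fair bits. The costs are met, the three mutual informations are $0.2$, $0.2$ and $0.4$, and the mean energy is $100.2$. Thus

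$$(0.2,\ 0.2,\ 100.2)\in\mathcal C_e(0.2,0.2). \tag{6}$$

Now take any pmf that meets the conditions of Theorem 1 for this triple. Put $\eta=\Pr[J_1\ne J_2]$ and $\pi_j=\Pr[J_1=J_2=j]$.

- The energy condition reads $100(1-\eta)+\pi_3\ge100.2$. Hence $\pi_3\ge0.2$ and $\eta\le0.008$.
- The cost conditions give $\pi_4,\pi_5\ge0.2-\eta$.
- Given $X_2$ and whether the modes agree, $Y$ is determined unless both modes equal 1, in which case it has two possible values. So $0.2\le H(Y|X_2)\le h(\eta)+\pi_1$, where $h$ is the binary entropy. The same bound holds with $\pi_2$.

Since $h(0.008)<0.1$, every $\pi_j$ exceeds $0.1$.

Suppose that $|\mathcal Q|\le4$. For each $q$, at most one mode has $\Pr[J_1=j|q]>1/2$. Some mode $j$ therefore satisfies $\Pr[J_1=j|q]\le\Pr[J_1\ne j|q]$ for all $q$. Multiply by $p(q)\Pr[J_2=j|q]$ and sum over $q$. Conditional independence gives

$$\pi_j\le\Pr[J_1\ne j,\ J_2=j]\le\eta\le0.008,$$

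a contradiction. Thus *four time-sharing values do not suffice*. Taking a closure does not help, because the region with $|\mathcal Q|\le4$ is already compact.

## III. Multi-Hop Channel With a Harvesting Relay

The second model of [3] has two separate memoryless channels $W_1(y_1|x_1)$ and $W_2(y_2|x_2)$ with finite alphabets. A code of length $n$ and rate $R$ has:

- a message $M$, uniform over $\lceil2^{nR}\rceil$ values, and codewords with $c_1^n(x_1^n(m))\le P_1$;
- relay functions $x_{2i}(y_1^{i-1})$ such that, for every $y_1^n$,

$$c_2^n(x_2^n)\le b^n(y_1^n)+P_2; \tag{7}$$

- a decoder that estimates $M$ from $Y_2^n$.

Let $a_k$ again be a cheapest letter, and put $b_0=\min b$. Such codes exist exactly when

$$c_1(a_1)\le P_1\quad\text{and}\quad c_2(a_2)\le b_0+P_2. \tag{8}$$

In this section, $\mathcal C_e(P_1,P_2)$ is the supremum of the rates that admit vanishing error probability.

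### A. Capacity-Energy Function

**Theorem 2.** *For finite alphabets, and under (8),*

$$\mathcal C_e(P_1,P_2)=\max\ \min\{I(X_1;Y_1),\,I(X_2;Y_2)\}, \tag{9}$$

*where the maximum is over $p(x_1)$ and $p(x_2)$ with $\mathrm E[c_1(X_1)]\le P_1$ and $\mathrm E[c_2(X_2)]\le\mathrm E[b(Y_1)]+P_2$.*

Maximizing first over $p(x_2)$ gives the form stated in [3].

*Proof:* The converse is in Appendix B. For achievability, let $C$ be the right side of (9), which we may assume positive. Fix maximizing pmfs, $\theta\in(0,1)$ and $0<R<\theta C$. Put $B=\mathrm E[b(Y_1)]$ and $\beta=\theta B+(1-\theta)b_0$.

The construction of Sec. II-A, with one user absent, gives each hop codes of length $\ell$ and rate $R$ with vanishing error and the following properties.

- The first code has cost at most $P_1$ and delivers total energy at least $\ell\beta$ with probability tending to one. Indeed, either $\beta<B$, or $\beta=b_0$ and the energy bound always holds.
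- The second code has cost at most $\beta+P_2$. To see this, let $Q$ select $p(x_2)$ with probability $\theta$ and the letter $a_2$ otherwise. Then $I(X_2;Y_2|Q)\ge\theta C$, and by (8) the mean cost is at most $\beta+P_2$.

We now use decode-and-forward [7, Ch. 16]. Fix $T$, and form $T+1$ blocks of length $\ell=\lfloor n/(T+1)\rfloor$. The source sends one submessage in each of the first $T$ blocks. If block $t\le T$ delivers energy at least $\ell\beta$, the relay forwards its estimate in block $t+1$. In all other positions, the nodes send their cheapest letters.

The relay's cost in block $t+1$ is at most $\ell P_2$ plus the energy received in block $t$. By (8), its first block is paid for in the same way by block $T+1$, and each leftover position pays for itself. So (7) always holds.

A union bound over the $T$ submessages shows that the error probability vanishes. After discarding the worst messages if necessary, every rate below $RT/(T+1)$ is achievable. Let $T\to\infty$, $R\to\theta C$ and $\theta\to1$. ∎

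### B. Example

The proof in [3] treats a violation of (7) as an error event. Even under that convention, the relay condition in (8) cannot simply be omitted.

Let $X_1$ be binary and free of cost. Let $Y_1=(X_1,V)$, where $V$ is an independent fair bit, and put $b(Y_1)=2V$. Let the second hop be binary and noiseless, with $c_2\equiv1$ and $P_2=0$. The right side of (9) equals 1. However, (7) fails whenever fewer than half of the bits $V_i$ equal 1. For every coding strategy, this has probability tending to $1/2$.

## IV. Conclusions

For finite alphabets, both directions of the capacity-energy theorem of [3] follow from comparing the channel with one in which some users are replaced by noise. The region of [3] is correct, but describing it can require five time-sharing values rather than four. The same comparison gives the two-hop capacity under the affordability condition (8).

## Appendix A: Converse Proof for Theorem 1

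**Lemma 1.** *Let $\mu,\nu$ be pmfs on a finite set, with $\nu>0$ wherever $\mu>0$, and let $L=\nu/\mu$ on the support of $\mu$. If $N\ge1$ and an event $D$ has $\nu(D)\le1/N$, then*

$$\mu(D)\log N\le1-\mathrm E_\mu[\log L].$$

*Proof:* We have $\mathrm E_\mu[N^{\mathbf 1_D}L]\le N\nu(D)+\nu(D^c)\le2$. Take logarithms and apply Jensen's inequality. ∎

Consider any code. Let $Q$ be uniform on $\{1,\dots,n\}$, and let $p(x_k|i)$ be the law of $x_{ki}(M_k)$. The messages are independent, so the $i$th channel use has law $p(x_1|i)p(x_2|i)W(y|x)$. The resulting single-letter pmf has $\mathrm E[c_k(X_k)]\le P_k$ and $\mathrm E[b(Y)]=\mathrm E[b^n(Y^n)]$.

Let $\mu$ be the law of $(M,Y^n)$, and let $D$ be the event of correct decoding. Define $\nu$ by using the channel $W_S(\cdot|x_{S^c},i)$ at time $i$ instead of $W$. Under $\nu$ the output is independent of $M_S$, so $\nu(D)\le2^{-nR_S}$. The ratio $\nu/\mu$ is (4) with $\ell=n$ and $Q_i=i$, and (3) gives $-\mathrm E_\mu[\log L_S]=nI_S$. Lemma 1 yields

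$$I_S\ge(1-P_e)R_S-1/n.$$

Since $b\ge0$, we also have

$$\mathrm E[b(Y)]\ge(B-\epsilon)\Pr[b^n(Y^n)\ge B-\epsilon].$$

Now let the codes satisfy (1), and fix $\theta\in(0,1)$. If $B>0$, take $\epsilon<(1-\theta)B$. For large $n$, these bounds give $I_S\ge\theta R_S$ and $\mathrm E[b(Y)]\ge\theta B$, the cases $R_S=0$ and $B=0$ being trivial. Thus $\theta(R_1,R_2,B)\in\mathcal R$. Since $\mathcal R$ is closed, $\mathcal C_e(P_1,P_2)\subseteq\mathcal R$. ∎

## Appendix B: Converse Proof for Theorem 2

Given a code, let $p(x_k)$ be the average over $i$ of the laws of $X_{ki}$, and let $r_k$ be the output pmf that it induces through $W_k$. Taking expectations in the source's cost constraint and in (7) shows that these pmfs are admissible in (9).

Let $\mu$ be the law of $(M,Y_1^n,Y_2^n)$. For $k=1$ or $2$, define $\nu$ by replacing the outputs of hop $k$ with i.i.d. noise of law $r_k$. Under $\nu$, the sequence $Y_2^n$ is independent of $M$, so decoding succeeds with probability at most $2^{-nR}$. Moreover,

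$$-\mathrm E_\mu\left[\log\frac{\nu}{\mu}\right]=\sum_{i=1}^n\mathrm E\left[\log\frac{W_k(Y_{ki}|X_{ki})}{r_k(Y_{ki})}\right]=nI(X_k;Y_k).$$

Lemma 1 gives $(1-P_e)R\le I(X_k;Y_k)+1/n$ for both hops. Hence $(1-P_e)R\le C+1/n$, where $C$ is the right side of (9). Letting $n\to\infty$ gives $R\le C$. ∎
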